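# Cortado: Out-of-Distribution Clients Can Replace Labels in Test-Time Adaptation under Class-Wise Mean Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing analysis of collaborative test-time adaptation treats out-of-distribution (OOD) clients as a hazard. We show that they can supply the missing labels. We consider $c$ classes with arbitrary, unknown, bounded and possibly overlapping distributions. All domains share these distributions and the class priors, and each domain translates each class by an unknown vector. We assume a diversity condition on the class means, which is generic in high dimension, and that the zero-shot classifier can match these means to class names.

Then unlabeled data from **three** domains suffice to match the supervised linear probe, for any $c$, in polynomial time and at a dimension-free root-$N$ rate. More generally, $k+2$ domains suffice for polynomial probes of degree $k$. With $\max\{c,3\}$ domains we reach the Bayes error, although the constants grow quickly with $c$ and no running time is claimed. For $c\ge3$ these numbers are optimal: degree $k$ requires exactly $\min\{k+2,c\}$ domains, and the Bayes error requires $c$.

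## 1. Introduction

Vision-language models such as CLIP [1] classify images without task-specific labels. A linear probe trained on the same embeddings is usually more accurate, but it needs labels from the deployment domain. Test-time adaptation (TTA) tries to close this gap using unlabeled data, often by storing confidently classified embeddings as class prototypes [2, 3].

Bao et al. [4] brought this approach to federated learning with Latte, in which clients exchange prototypes. They analyze two classes that are uniform on unit balls in $\mathbb R^d$, with centers that depend on the domain. Given $n_{\rm ID}$ in-distribution (ID) clients with $N$ samples each, Latte approaches a limit no worse than the zero-shot error, at the general rate $(n_{\rm ID}N)^{-1/(d+1)}$. OOD clients are harmless when their centers are far away, and they contribute nothing to the bound.

This leaves the main question open: *can collaboration achieve what labels would achieve when the class distributions are unknown?* ID clients alone cannot. They reveal the unlabeled distribution, which can be split into classes in many ways.

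We propose Cortado (COllaborative Risk Transfer Across DOmains), which obtains the missing information from OOD clients. Suppose that the class means differ along a direction $u$ in one domain and agree along $u$ in another. In the first domain, $u^\top X$ is a function of the label plus noise. In the second, it is the same noise alone. Subtracting averages over the two domains cancels the noise, whatever its distribution. The difficulty is to find these directions without labels and to extend the cancellation to nonlinear statistics.

Our contributions are as follows. The first three concern bounded classes with shared shapes and priors, under the diversity and naming assumptions of Section 4.

- Three domains give all class prototypes and the linear probe in polynomial time. The error is $O((n_{\rm ID}N)^{-1/2})$ up to a logarithm, with a constant independent of $d$ and polynomial in $c$ and the inverse margin of the assumptions. For fixed $k$, the same holds for degree-$k$ probes with $k+2$ domains (Theorems 4.2 and 4.3).
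- With $\max\{c,3\}$ domains, we obtain the supervised Rademacher bound for any hypothesis class with a bounded Lipschitz loss, up to a large dimension-free factor and a root-$N$ term. This gives Bayes consistency (Theorem 4.4).
- For $c\ge3$, these numbers of domains are necessary. With fewer, there are instances on which no method can guarantee an improvement on a zero-shot error of $1/4$, although a perfect classifier exists (Theorem 4.5).
- At the population level, sufficiently many distinct domains identify the classes in all but boundedly many domains, even under label shift and unknown Gaussian corruption (Theorem 4.6).

## 2. Related Works

**Adaptation within one domain.** Existing guarantees restrict the shapes of the classes. Frei et al. [5] show that self-training reaches the Bayes error for two rotationally symmetric unimodal classes, given a sufficiently accurate initial classifier. Cao and Vempala [6] learn a halfspace with a margin in an affine image of a symmetric log-concave product distribution. Jhawar and Wang [7] study when unlabeled evidence determines the best TTA procedure. We need no symmetry, unimodality or gap between classes. In exchange, we need OOD domains, which these works and [4] do not.

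**Heterogeneity as supervision.** Lu et al. [8] estimate risks from unlabeled sets with different known class priors. Roberts et al. [9] allow unknown priors and identify the classes from at least $c$ domains, provided each class has a region occupied by no other. Their principle that classes can be recognized by how they shift also underlies our work, but our shifts move the features. Zhang et al. [10] study class-wise location-scale shift with a labeled source.

**Nonparametric mixtures.** The closest statistical work is by Kitamura and Laage [11], who identify scalar mixtures from covariate-dependent component shifts and give an estimator with a polynomial rate. Their general result uses a continuous covariate and regularity conditions. For two components, they also use three covariate values under a condition on the characteristic functions. Ma et al. [12] allow arbitrary components when the shifts are linear in a covariate whose support contains an open set. Identification through shifts is therefore not new. We contribute efficient dimension-free learning and the exact number of domains it requires.

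**Techniques.** We use spectral methods for third moments [13], contrasts between the moments of different populations [14], and the fact that logistic loss depends on labels only through class-wise feature means [15]. Section 3.4 is a stable version of the transform inversion in [11]. The counting argument for Theorem 4.6 is in the spirit of bounds for unit equations [16].

## 3. Method

There are $n$ clients, each holding $N$ independent unlabeled embeddings from one of $D$ domains. The server knows $c$, $D$ and the text embeddings $t_1,\dots,t_c$. It does not know which clients share a domain. Cortado has three steps:

1. Group the clients and pool their moments. (Subsection 3.1)
2. Recover and name the class prototypes. (Subsection 3.2)
3. Estimate the labeled risk and minimize it. (Subsection 3.3 or 3.4)

### 3.1 Preliminaries

In domain $i$, an embedding with label $Y$ is
$$X=Z+\mu_{i,Y},\qquad \Pr(Y=y)=\pi_y,\qquad Z\mid Y=y\ \sim\ Q_y. \tag{1}$$
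The *shape* $Q_y$ has mean zero and covariance $S_y$. The shapes, priors and *prototypes* $\mu_{i,y}$ are all unknown.

Write $r=c-1$, and let $\mathbb E_i$ denote expectation in domain $i$. Let $m_i$, $\Sigma_i$ and $T_i$ be the mean, covariance and third central moment of $X$ in that domain. The symbol $^+$ denotes the pseudoinverse.

Each client uploads its first three empirical moments. The server forms $D$ groups by single linkage on the covariances in Frobenius norm, and pools the moments within each group. We describe the remaining steps with population quantities. The algorithm substitutes their estimates.

### 3.2 Recover the Prototypes

For each domain $i$, choose two other domains $j,l$.

**Second moments.** Compute
$$B_i=2(\Sigma_i-\Sigma_j)(2\Sigma_i-\Sigma_j-\Sigma_l)^+(\Sigma_i-\Sigma_l), \tag{2}$$
truncating the middle matrix to rank $3r$ before inverting it. Let $F_iF_i^\top$, with $F_i\in\mathbb R^{d\times r}$, be a nearest positive semidefinite matrix to $B_i$ of rank at most $r$. Put $F=[F_1\cdots F_D]$ and $\Pi=I-FF^+$. Let $A_i\in\mathbb R^{r\times d}$ be the $i$-th block of rows of $F^+$.

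**Third moments.** For $a,b\in\mathbb R^r$, define the matrices
$$H_i(a)=(T_i-T_l)(A_i^\top a,\cdot,\cdot),\qquad H_j(b)=(T_j-T_l)(A_j^\top b,\cdot,\cdot).$$
Unequal class covariances bias $H_i$, and we measure this bias in domain $j$. Let the $s$-th column of $U\in\mathbb R^{r\times r}$ solve
$$\min_{\|b\|\le1}\ \|\Pi(H_j(b)-H_i(e_s))\Pi\|_F. \tag{3}$$
Let $\Theta$ be the symmetric tensor with cubic form
$$\Theta(a,a,a)=a^\top A_i\big(H_i(a)-3H_j(Ua)\big)A_i^\top a. \tag{4}$$

**Prototypes and names.** Draw $\lceil\log_2(2n/\delta)\rceil$ uniform unit vectors $a$, where $\delta$ is the failure probability. Keep the one for which
$$\Xi(a)=\begin{pmatrix}0&a^\top\\ a&\Theta(a,\cdot,\cdot)\end{pmatrix}$$
has the largest minimum eigenvalue gap. Each unit eigenvector $(p_0,p')$ yields a prototype $m_i+F_ip'/p_0$ and a prior $p_0^2$. Name the prototypes by the assignment maximizing $\sum_y t_y^\top\mu_{i,y}$. This is the only use of the zero-shot classifier.

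### 3.3 Train a Probe without Labels

Let $\phi(x)=(1,x)^{\otimes k}$. A degree-$k$ probe $W=(w_1,\dots,w_c)$ has logits $\langle w_y,\phi(x)\rangle$. Its cross-entropy in domain $i$ is
$$\mathrm{CE}_i(W)=\mathbb E_i\log\sum_y e^{\langle w_y,\phi(X)\rangle}-\sum_y\langle w_y,\Phi_{i,y}\rangle,\qquad \Phi_{i,y}=\mathbb E_i[1_{Y=y}\phi(X)]. \tag{5}$$
For the linear probe, $\Phi_{i,y}=\pi_y(1,\mu_{i,y})$ is already available.

For general $k$, let $V$ have columns $\mu_{j,y}-\mu_{j,c}$, for $j\le D$ and $y<c$. Let $u_{j,y}^\top$ be the corresponding rows of $V^+$, and set
$$u_{j,c}=-\sum_{y<c}u_{j,y},\qquad P_J=\sum_{j\in J}\sum_{y<c}(\mu_{j,y}-\mu_{j,c})u_{j,y}^\top.$$
For each $J\subseteq[k+2]$ with $|J|\ge2$, choose distinct $j,l\in J$ and put $f_J(z)=\phi((I-P_J)z+\mu_{i,y})$. Writing $\bar X$ for $X$ minus its domain mean, compute
$$\Phi_{i,y}=\sum_J(-1)^{|J|}(|J|-1)\Big(\mathbb E_j[(\pi_y+u_{j,y}^\top\bar X)f_J(\bar X)]-\mathbb E_l[(u_{j,y}^\top\bar X)f_J(\bar X)]\Big). \tag{6}$$
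Finally, minimize the convex estimate of (5) over $\|W\|_F\le R$.

### 3.4 Adapt with an Arbitrary Hypothesis Class

Here we use the first $c$ domains and restrict $V$ to their $cr$ columns. Let $M$ be the $c\times c$ matrix with indeterminate entries $M_{jy}=x_{jy}$ for $y<c$, and with $M_{jc}=1$.

Given an integer $K$, let $g$ be the Laurent polynomial of least coefficient $\ell_2$ norm such that $g\det M-1$ has no monomial $x^a$ with $\|a\|_\infty\le K$. Define weights by
$$g\cdot\operatorname{adj}(M)_{yj}=\sum_a\omega_{y,j,a}x^a.$$
They depend only on $c$ and $K$. Put $\chi(z)=\min\{1,(2-\|z\|)_+\}$. For a loss $\ell$, we compute $\mathrm{Risk}_i(h)=\mathbb E_i\ell(h,X,Y)$ as
$$\sum_{y,j,a}\omega_{y,j,a}\,\mathbb E_j\big[\chi(z)\,\ell(h,z+\mu_{i,y},y)\big],\qquad z=X-\mu_{j,c}+Va. \tag{7}$$
Half of each client's samples estimate the prototypes. Another $N'=n_{\rm ID}\lfloor N/2\rfloor$ samples per domain estimate the expectations, where $n_{\rm ID}$ is the smallest number of clients in a domain. We return a minimizer of the estimate, up to $1/N'$.

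## 4. Theoretical Analysis

This section states the guarantees. Complete proofs are in Appendix A.

**Setting and assumptions.** One margin $\rho\in(0,1]$ quantifies all nondegeneracy conditions.

**Assumption 1 (Data distribution).** Model (1) holds with $c\ge2$. Each $Q_y$ is supported in the unit ball, $\|\mu_{i,y}\|\le1$, and $\pi_y\ge\rho$.

The norm bounds only fix a scale. The shapes may be discrete, multimodal, overlapping and different from one another.

**Assumption 2 (Diversity).** The $Dr$ columns of $V$ satisfy $\|Va\|\ge\rho\|a\|$ for all $a$. Moreover, the projector $\Pi$ onto their orthogonal complement satisfies
$$\|\Pi S\Pi\|_F\ge\rho\|S\|_F\quad\text{for all }S\in\mathcal S:=\operatorname{span}\{S_y-S_{y'}\}.$$

The second condition is vacuous when the classes have equal covariances. Both conditions are generic, so they permit domains arbitrarily close to one another.

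**Lemma 4.1 (Genericity).** *Fix any shapes. If $d\ge(D+1)(c-1)$, Assumption 2 holds with some $\rho>0$ for Lebesgue-almost every choice of prototypes.*

**Assumption 3 (Naming).** We have $\|t_y\|\le1$, and $\sum_y t_y^\top(\mu_{i,y}-\mu_{i,\sigma(y)})\ge\rho$ for every domain $i$ and permutation $\sigma\ne\mathrm{id}$.

This holds for some $\rho>0$ if the zero-shot classifier strictly prefers the correct label at each prototype. It is unaffected by translating a whole domain, so the zero-shot accuracy can be very poor. For two classes it is the alignment condition of [4], imposed in each domain.

Below, $C$ is a sufficiently large absolute constant, $\delta\in(0,1)$, and
$$\Lambda=\frac{cD}{\rho},\qquad \varepsilon=\sqrt{\frac{\log(2n/\delta)}{n_{\rm ID}N}}.$$

**Theorem 4.2 (Prototypes from three domains).** *Suppose Assumptions 1–3 hold, $D\ge3$ and $N\ge\Lambda^C\log(2n/\delta)$. With probability at least $1-\delta$, Cortado groups all clients correctly and estimates every $\mu_{i,y}$ and $\pi_y$ within $\Lambda^C\varepsilon$. Its running time is polynomial in $n,N,d,c$ and $\log(1/\delta)$.*

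**Theorem 4.3 (Supervised probes without labels).** *Under the hypotheses of Theorem 4.2, let $k\ge1$ and $D\ge k+2$. With probability at least $1-\delta$, in every domain $i$,*
$$\mathrm{CE}_i(\widehat W_i)\le\min_{\|W\|_F\le R}\mathrm{CE}_i(W)+R\Lambda^{Ck}\varepsilon.$$
*The running time is polynomial in $n,N,c,(d+1)^k$ and $\log(1/\delta)$.*

Thus two OOD domains let a client match the linear probe trained on unlimited labels, however many classes there are. Each further domain gives one more degree. Once there are $c$ domains, the degree restriction disappears.

Let $\mathfrak R_{N'}(\mathcal H)$ be the supremum, over labels $y$ and points $x_s$ of norm at most $4$, of
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1{N'}\sum_{s\le N'}\sigma_s\ell(h,x_s,y)\Big|,$$
where the $\sigma_s$ are independent uniform signs. We assume the usual measurability of suprema.

**Theorem 4.4 (Arbitrary classes and the Bayes error).** *Under the hypotheses of Theorem 4.2, let $D\ge c$ and run Subsection 3.4 with $K=\lceil3/\rho\rceil$. Let $\ell$ take values in $[0,1]$. Suppose either that $\ell$ is $L$-Lipschitz in $x$, or that translating any $Q_y$ by $v$ changes it by at most $L\|v\|$ in total variation. With probability at least $1-\delta$, in every domain $i$,*
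$$\mathrm{Risk}_i(\hat h_i)\le\inf_{h\in\mathcal H}\mathrm{Risk}_i(h)+\Lambda^{Cc^2}\big(\mathfrak R_{N'}(\mathcal H)+(1+L)\varepsilon\big).$$
*For a suitable sequence of Lipschitz classes, chosen independently of the shapes, the classification error converges in probability to the Bayes error as $N\to\infty$.*

The total variation alternative covers the 0–1 loss for the balls of [4]. Bayes consistency needs no smoothness of the shapes.

**Theorem 4.5 (One domain fewer is not enough).** *For every $3\le D\le c$, there are two models in dimension $(D+2)c$, with the same text embeddings and satisfying Assumptions 1–3 for some $\rho>0$, such that:*

1. *their unlabeled distributions agree in domains $1,\dots,D-1$;*
2. *in domain 1 of each model, the zero-shot error is $1/4$ with random tie-breaking, and a probe of degree $D-2$ has error zero;*
3. *every method given only those $D-1$ unlabeled distributions and the text embeddings has expected error at least $1/4$ in domain 1 of one of the models.*

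Taking $D=\min\{k+2,c\}$ shows that, for $c\ge3$, this is exactly the number of domains needed for degree-$k$ probes. Taking $D=c$ gives the threshold for the Bayes error. The lower bound holds with any number of clients and samples.

Our last result allows a larger family of shifts, in any dimension, and does not use Assumptions 1–3. Let class $y$ in domain $i$ have prior $\pi_{i,y}>0$ and distribution
$$Q_y*\mathcal N(\mu_{i,y},C_{i,y}), \tag{8}$$
where $Q_y$ is any probability measure and $C_{i,y}\succeq0$. Write $\theta_{i,y}=(\mu_{i,y},C_{i,y})$.

**Theorem 4.6 (Identification under more general shifts).** *Suppose that, for each $y\ne y'$, the $D$ differences $\theta_{i,y}-\theta_{i,y'}$ are distinct, and that $D>D_0:=(2c)^{8c}$. Then there is a set of at most $D_0$ exceptional domains with the following property. Every $c$-class model of the form (8) with the same unlabeled distributions has the same labeled distribution in each other domain, up to renaming its classes. If the $\theta_{i,y}$ are linearly independent over $\mathbb Q$, one may take $D_0=4c^2$.*

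## 5. Conclusion

Under diverse class-wise mean shifts, OOD clients can replace labels. Three domains give the linear probe efficiently, and $\max\{c,3\}$ domains give the Bayes error.

The finite-sample results need shared shapes and priors, dimension at least $D(c-1)$, and more communication than Latte. We have not optimized the constants or run experiments. Theorem 4.4 has no running-time guarantee, and Theorem 4.6 gives identification only. An efficient algorithm for model (8) remains open.

## Appendix A. Proofs

### A.1 Preliminaries

We use the following standard facts.

- **(F1)** With probability $1-\delta$, the average of $N$ i.i.d. Euclidean vectors of norm at most $b$ is within $O(b\sqrt{\log(2/\delta)/N})$ of its mean. This follows from the variance bound and McDiarmid's inequality.
- **(F2)** Matrices of equal rank satisfy $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$ [17].
- **(F3)** If $G,G'\in\mathbb R^{d\times r}$ and $G$ has rank $r$, some orthogonal $O$ satisfies $\|G'-GO\|_F\le2\|G'G'^\top-GG^\top\|_F/\sigma_r(G)$ [18].
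- **(F4)** If a symmetric matrix has eigenvalue gaps at least $\gamma$, a symmetric perturbation $E$ moves each unit eigenvector, up to sign, by at most $2^{3/2}\|E\|/\gamma$ [19].
- **(F5)** For 1-Lipschitz $\psi:\mathbb R^c\to\mathbb R$ and independent uniform signs, $\mathbb E\sup_h\sum_s\sigma_s\psi(h(x_s))\le\sqrt2\,\mathbb E\sup_h\sum_{s,y}\sigma_{s,y}h_y(x_s)$ [20].

**Proof of Lemma 4.1.** Since $\dim\mathcal S\le r$, there are $x_1,\dots,x_r$ such that $S\mapsto(x_s^\top Sx_s)_s$ is injective on $\mathcal S$. Since $d\ge Dr+r$, some $V$ has independent columns orthogonal to all the $x_s$. For this $V$, the map $S\mapsto\Pi S\Pi$ is injective on $\mathcal S$.

The entries of $\Pi'=\det(V^\top V)\Pi$ are polynomials in $V$. Multiply $\det(V^\top V)$ by the Gram determinant of the matrices $\Pi'S\Pi'$, with $S$ ranging over a basis of $\mathcal S$. The resulting polynomial is nonzero at the chosen $V$, hence almost everywhere. Wherever it is nonzero, both conditions hold with some positive margin. Finally, $V$ is a surjective linear function of the prototypes. ∎

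### A.2 Proof of Theorem 4.2

We first show that the algorithm is exact on population moments, and then that it is stable.

**Coordinates.** Put $\nu_{i,y}=\mu_{i,y}-m_i$ and $B_i^*=\sum_y\pi_y\nu_{i,y}\nu_{i,y}^\top$. This matrix has rank $r$. Take any factorization $B_i^*=F_iF_i^\top$ with $r$ columns, and write $\nu_{i,y}=F_i\xi_{i,y}$. Then $\mathbb E\xi_{i,Y}=0$ and $\mathbb E\xi_{i,Y}\xi_{i,Y}^\top=I$. Consequently:

- the vectors $p_y=\sqrt{\pi_y}(1,\xi_{i,y})$ form an orthonormal basis of $\mathbb R^c$;
- the map $a\mapsto(a^\top\xi_{i,y})_y$ is an isometry onto the mean-zero functions in $L^2(\pi)$.

Given $a\in\mathbb R^r$, set $\beta_y=\pi_ya^\top\xi_{i,y}$. These numbers sum to zero, so
$$F_ia=\sum_{y<c}\beta_y(\mu_{i,y}-\mu_{i,c}),\qquad \sum_{y<c}\beta_y^2\ge\frac1c\sum_{y\le c}\beta_y^2\ge\frac\rho c\|a\|^2.$$
Applying this to each block of $F$ and using Assumption 2 gives
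$$\sigma_{\min}(F)^2\ge\rho^3/c. \tag{9}$$
In particular, $A_i\nu_{j,y}=1_{i=j}\,\xi_{i,y}$, and $I-FF^+$ is the projector in Assumption 2.

**Second moments.** We have $\Sigma_i=\sum_y\pi_yS_y+B_i^*$. Let $G=[F_i\ F_j\ F_l]$. For invertible $E$, we have $(GEG^\top)^+=(G^+)^\top E^{-1}G^+$. Thus (2) equals
$$2G\operatorname{diag}(I,-I,0)\operatorname{diag}(I/2,-I,-I)\operatorname{diag}(I,0,-I)G^\top=B_i^*.$$

**Third moments.** Because $\mathbb E[Z\mid Y]=0$,
$$T_i(u,\cdot,\cdot)=\mathbb E[(u^\top Z)ZZ^\top]+\mathbb E\big[(u^\top\nu_{i,Y})(\nu_{i,Y}\nu_{i,Y}^\top+S_Y)+\nu_{i,Y}u^\top S_Y+S_Yu\nu_{i,Y}^\top\big].$$
The first term is the same in all domains. Define $S^{(i)}(a)=\mathbb E[(a^\top\xi_{i,Y})S_Y]$, which belongs to $\mathcal S$. Substitution gives
$$\Pi H_i(a)\Pi=\Pi S^{(i)}(a)\Pi,\qquad \Pi H_j(b)\Pi=\Pi S^{(j)}(b)\Pi, \tag{10}$$
$$A_iH_j(b)A_i^\top=A_iS^{(j)}(b)A_i^\top, \tag{11}$$
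$$a^\top A_iH_i(a)A_i^\top a=\mathbb E(a^\top\xi_{i,Y})^3+3a^\top A_iS^{(i)}(a)A_i^\top a. \tag{12}$$

By the isometry property, some unit $b$ satisfies $b^\top\xi_{j,y}=e_s^\top\xi_{i,y}$ for all $y$. Hence (3) has minimum zero. By (10) and Assumption 2, every minimizer satisfies $S^{(j)}(b)=S^{(i)}(e_s)$. By linearity, $S^{(j)}(Ua)=S^{(i)}(a)$. Equations (11) and (12) now show that $\Theta=\mathbb E\xi_{i,Y}^{\otimes3}$.

**Eigenvectors.** It follows that
$$\Xi(a)=\sum_y(a^\top\xi_{i,y})p_yp_y^\top.$$
Orthonormality gives $\|\xi_{i,y}-\xi_{i,y'}\|^2=1/\pi_y+1/\pi_{y'}\ge4$. A uniform unit vector satisfies $\Pr(|a^\top v|\le t)\le t\sqrt r/\|v\|$. Thus all eigenvalue gaps are at least $c^{-3}$ with probability at least $3/4$. With probability $1-\delta/2$, every domain receives such a draw. The eigenvectors are then $\pm p_y$, and they yield the true prototypes and priors.

**Grouping.** Apply (F1) to $X$, $X^{\otimes2}$ and $X^{\otimes3}$, for each client and each true domain. With probability $1-\delta/2$, all client moments have Frobenius error $O(\sqrt{\log(2n/\delta)/N})$, and all pooled moments have error $O(\varepsilon)$.

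By (9), distinct domains have covariances at distance at least $\rho^3/c$. For large $C$, each client's error is below one eighth of this distance, so single linkage is correct.

**Stability.** Call an error *small* if it is at most $\Lambda^{O(1)}\varepsilon$, with an absolute exponent. Since $\varepsilon\le\Lambda^{-C/2}$, taking $C$ large makes every small error below negligible compared with the singular values, gaps and margins involved.

1. The middle matrix in (2) has nonzero singular values at least $\rho^3/c$. Truncating its estimate at most doubles the error and leaves rank $3r$. By (F2), the estimate of $B_i^*$ has small error.
2. Projection onto positive semidefinite matrices of rank at most $r$ again at most doubles the error. By (F3), we may choose the true factors $F_i$ so that $\widehat F_i-F_i$ is small. By (F2) and (9), the errors in $A_i$, $\Pi$, $H_i$ and $H_j$ are small. Conversions between operator and Frobenius norms involve only matrices of rank $O(cD)$, so $d$ does not enter.
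3. The exact solution of (3) is feasible for the estimated problem. Hence the estimated minimizer $\hat b$ has a small estimated objective, and therefore a small true objective. Assumption 2 makes $S^{(j)}(\hat b)-S^{(i)}(e_s)$ small. By (11) and (12), $\widehat\Theta-\Theta$ is small.
4. The random directions are independent of the data. By Weyl's inequality, the selected direction has true gaps at least $c^{-3}/2$. By (F4), the eigenvector errors are small. The true first coordinates have magnitude at least $\sqrt\rho$, so the prototype and prior errors are small.

Finally, each assignment score changes by at most $c$ times the prototype error, which is less than $\rho/2$. Assumption 3 gives the correct names. All steps take polynomial time. ∎

### A.3 Proof of Theorem 4.3

**Exactness of (6).** From $V^+V=I$ we obtain
$$u_{j,y}^\top\nu_{l,y'}=1_{j=l}(1_{y=y'}-\pi_y),\qquad (I-P_J)\nu_{j,y}=0\quad(j\in J).$$
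Thus $f_J(\bar X)=f_J(Z)$ in both chosen domains $j,l\in J$. In domain $j$ we have $\pi_y+u_{j,y}^\top\bar X=1_{Y=y}+u_{j,y}^\top Z$. In domain $l$ we have $u_{j,y}^\top\bar X=u_{j,y}^\top Z$. The difference of expectations in (6) is therefore $\mathbb E[1_{Y=y}f_J(Z)]$.

It remains to show that every polynomial $f$ of degree at most $k$ satisfies
$$f(z)=\sum_{J\subseteq[k+2],\,|J|\ge2}(-1)^{|J|}(|J|-1)f((I-P_J)z). \tag{13}$$
Write $z=z_0+\sum_{j\le k+2}z_j$ with $z_j=P_{\{j\}}z$, and expand $f$ into multilinear terms in these pieces. Each term omits some number $m\ge2$ of the pieces $z_1,\dots,z_{k+2}$. It survives in $f((I-P_J)z)$ exactly when $J$ consists of omitted indices. Its total coefficient is
$$\sum_{s=2}^m(-1)^s(s-1)\binom ms=1.$$
This proves (13). Applying it to $f(z)=\phi(z+\mu_{i,y})$ proves (6).

**Estimation.** The integrands in (6) have norm at most $\Lambda^{O(k)}$. By (F2), they are $\Lambda^{O(k)}$-Lipschitz in the prototypes, priors and domain means near the true values. Apply (F1) at the true parameters, take a union bound, and then apply Theorem 4.2. This gives $\|\widehat\Phi_{i,y}-\Phi_{i,y}\|\le\Lambda^{O(k)}\varepsilon$.

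Log-sum-exp is 1-Lipschitz and $\|\phi(X)\|\le5^{k/2}$. Symmetrization, (F5) and McDiarmid's inequality bound the uniform error in the first term of (5) by $O(R\,5^{k/2}\sqrt c\,\varepsilon)$. The entire estimated objective is therefore uniformly within $R\Lambda^{O(k)}\varepsilon$ of $\mathrm{CE}_i$.

This objective is convex and $\Lambda^{O(k)}$-Lipschitz. Averaged projected gradient descent with $nN$ steps minimizes it to the same order of accuracy. The excess risk is at most twice the uniform error plus the optimization error. ∎

### A.4 Proof of Theorem 4.4

Norms of Laurent polynomials below are norms of their coefficient vectors.

**Lemma A.1 (Local inverse of the determinant).** *The polynomial $g$ exists, has exponents in $[-K-1,K]^{cr}$, and satisfies $\|g\|_2\le(2K+1)^r$.*

*Proof.* First let $p$ be univariate with exponents in $[-K,K]$. For complex $a,b$,
$$\|(a+bx)p\|_2\ge\frac{\max\{|a|,|b|\}}{2K+1}\|p\|_2. \tag{14}$$
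Indeed, if $|a|\ge|b|$ and $a\ne0$, we recover $p$ by multiplying $(a+bx)p$ by $a^{-1}\sum_{s=0}^{2K}(-bx/a)^s$ and discarding exponents above $K$. The other case is symmetric.

Now let $p$ have exponents in $[-K,K]^{cr}$. The determinant is affine in each variable. Fix all variables except $x_{11}$ on the unit torus, apply (14), and integrate. Parseval's identity gives
$$\|p\det M\|_2\ge(2K+1)^{-1}\|p\,\partial_{x_{11}}\det M\|_2.$$
Repeat with $x_{22},\dots,x_{rr}$. The last derivative is $M_{cc}=1$, so $\|p\det M\|_2\ge(2K+1)^{-r}\|p\|_2$.

Let $\mathcal T$ multiply by $\det M$ and retain the exponents in $[-K,K]^{cr}$. Its adjoint multiplies by $\det M(x^{-1})$, which has the same modulus on the torus. Hence $\mathcal T\mathcal T^*\succeq(2K+1)^{-2r}I$. The least-norm solution $g=\mathcal T^*(\mathcal T\mathcal T^*)^{-1}1$ has the claimed norm and support. ∎

Each entry of the adjugate has $r!$ monomials, with coefficients $\pm1$. By Cauchy–Schwarz,
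$$\Omega:=\sum_{y,j,a}|\omega_{y,j,a}|\le c^2\,r!\,(2K+2)^{r+cr/2}=\Lambda^{O(c^2)}.$$

**Exactness of (7).** Let $x^a$ act on measures by translation through $Va$, and put $q_y=\pi_yQ_y$. The law $\mathcal D_j$ of $X-\mu_{j,c}$ in domain $j$ equals $\sum_yM_{jy}q_y$. Therefore
$$\sum_jg\operatorname{adj}(M)_{yj}\mathcal D_j=(g\det M)q_y.$$
The right side is $q_y$ plus a signed combination of translates of $q_y$ through distances at least $\rho(K+1)>3$. These translates put no mass on the support of $\chi$, whereas $\chi=1$ on the support of $q_y$. Integrating $\chi(z)\ell(h,z+\mu_{i,y},y)$ and summing over $y$ shows that (7) equals $\mathrm{Risk}_i(h)$.

**Bias.** Condition on the output of the first stage, on the event that the grouping is correct and the prototype errors are at most $\eta=\Lambda^{O(1)}\varepsilon\le1$.

Each integrand has the form $G(X)=\chi(X+v)\ell(h,X+v+\mu_{i,y},y)$. Let $e$ be the error in estimating $v+\mu_{i,y}$, so $\|e\|=O(c^2K\eta)$. The estimated integrand differs from $G(X+e)$ by at most $\eta$, since $\chi$ is 1-Lipschitz. Under either regularity hypothesis,
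$$|\mathbb E_jG(X+e)-\mathbb E_jG(X)|\le(1+L)\|e\|.$$
The total bias is $O(\Omega c^2K(1+L)\eta)$, uniformly in $h$.

**Fluctuation.** Where $\chi\ne0$, the loss is evaluated at a point of norm at most $4$. Multiplying by weights in $[0,1]$ does not increase Rademacher complexity. Symmetrization therefore bounds the expected uniform deviation by $2\Omega\mathfrak R_{N'}(\mathcal H)$. McDiarmid's inequality and a union bound over domains add $O(\Omega\varepsilon)$. Combining bias and fluctuation proves the risk bound.

**Bayes consistency.** Let $\mathcal H_L$ consist of the $L$-Lipschitz maps from $\mathbb R^d$ to the probability simplex, with loss $1-h_y(x)$. The risk is the error of the classifier that draws its label from $h(x)$.

For fixed $L$, this class is totally bounded in the uniform norm on the ball of radius $4$, so its Rademacher complexity tends to zero. Take $\delta=1/N$, and let $L\to\infty$ slowly enough that the excess risk bound tends to zero. Lipschitz maps are dense in $L^1$ of any Borel probability measure on $\mathbb R^d$, and projection onto the simplex is 1-Lipschitz. Hence $\inf_{\mathcal H_L}\mathrm{Risk}_i$ tends to the Bayes error. ∎

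### A.5 Proof of Theorem 4.5

Take orthonormal vectors $a_y,b_y,e_{i,y}$, for $i\le D$ and $y\le c$. For each sign $s$, define a pair $(G,Y)$ by choosing one of two branches with equal probability.

- *Easy branch.* Draw $Y$ uniformly from $[c]$, and put $G=a_Y\pm b_Y$ with a uniform sign.
- *Hard branch.* Draw a uniform permutation $\sigma$ of $[D]$ with sign $s$. Put $Y=\sigma(D)$ and $G=\sum_{i<D}e_{i,\sigma(i)}$.

In domain $i$, let $X=\lambda(G+e_{i,Y})$, where $\lambda=1/(2\sqrt D)$. Let $t_y$ be the normalization of $2c\,a_y+e_{1,y}$.

**The assumptions hold.** This is model (1) with $Z=\lambda(G-\mathbb E[G\mid Y])$ and
$$\mu_{i,y}=\lambda(e_{i,y}+\mathbb E[G\mid Y=y]).$$
The norm bounds hold and the priors are positive.

Suppose $\sum_{i,y}\beta_{i,y}\mu_{i,y}=0$. The $a_y$ coordinate gives $\sum_i\beta_{i,y}=0$. The conditional means of $G$ then cancel, leaving $\sum\beta_{i,y}e_{i,y}=0$. Thus the prototypes are linearly independent.

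Each $b_y$ is orthogonal to all prototypes, and $b_y^\top S_{y'}b_y$ is nonzero exactly when $y=y'$. Hence $S\mapsto\Pi S\Pi$ is injective on $\mathcal S$. This verifies Assumption 2.

Before normalization, the score of class $y$ at $\mu_{i,y}/\lambda$ is at least $2c\Pr(\text{easy}\mid Y=y)\ge1$. Every other score is at most $\Pr(\text{hard}\mid Y=y)<1$. This verifies Assumption 3.

**The models are indistinguishable.** The easy branch does not depend on $s$. In domain $j<D$, a hard point is
$$X/\lambda=\sum_{i<D,\ i\ne j}e_{i,\sigma(i)}+e_{j,\sigma(j)}+e_{j,\sigma(D)}.$$
Swapping $\sigma(j)$ and $\sigma(D)$ preserves this point, reverses the sign of $\sigma$, and changes the label. This proves item 1.

It also shows that the errors of any classifier in the two versions of domain 1 sum to at least $1/2$. A method has the same output distribution under both models, which proves item 3.

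**The two classifiers.** In domain 1, the zero-shot classifier is correct on easy points. On hard points it ties between $\sigma(1)$ and $\sigma(D)$, so its error is $1/4$. Now consider the scores
$$h_y(x)=a_y^\top x+\sum_{\operatorname{sgn}\sigma=s,\ \sigma(D)=y}\ \prod_{i=2}^{D-1}e_{i,\sigma(i)}^\top x.$$
They have degree $D-2$. The values $\sigma(2),\dots,\sigma(D-1)$ and the sign determine $\sigma$. Thus, on both branches, the true class has a positive score and all other classes have score zero. This proves item 2.

Scaling these scores drives the cross-entropy to zero, whereas error at least $1/4$ forces cross-entropy at least $(\log2)/4$. The lower bound therefore also applies to the loss in Theorem 4.3, for sufficiently large $R$. ∎

### A.6 Proof of Theorem 4.6

Let $\mathcal E$ be the vector space of pairs $\theta=(\mu,S)$ with $S$ symmetric, ordered lexicographically. Put $E_\theta(t)=\exp(\mathrm i\mu^\top t-t^\top St/2)$.

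These functions are linearly independent. To see this, restrict a finite combination to a generic line and continue it to imaginary arguments, where one term dominates at infinity. Their real span $\mathcal R$ is an integral domain, and its nonzero elements are nonzero on a dense set, by analyticity.

Fix continuous functions $f_1,\dots,f_m$, with $m\ge2$. A *relation* is an identity $\sum_j\kappa_jE_{\theta_j}f_j=0$ with real coefficients $\kappa_j$.

**Lemma A.2 (Splitting relations).** *There is a set $\Delta\subset\mathcal E$, depending only on the $f_j$, of size at most $m^{4m-2}$ and rational rank at most $m^2$, with the following property. Every relation splits into blocks that each sum to zero, such that $\theta_j-\theta_l\in\Delta$ within each block.*

*Proof.* Let $\mathcal V$ be the span, over the fraction field of $\mathcal R$, of the vectors $(\kappa_jE_{\theta_j})_j$ of all relations. Every $x\in\mathcal V\cap\mathcal R^m$ satisfies $\sum_jx_jf_j=0$, as follows by clearing denominators and using continuity.

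Choose a basis of $\mathcal V$ consisting of relations. Let $\Gamma$ be the rational span of its at most $m^2$ exponents. By Gaussian elimination and clearing denominators, $\mathcal V$ is the kernel of a matrix over $\mathcal R$ whose exponents lie in $\Gamma$. Call its columns $a_1,\dots,a_m$. For a nonzero vector $a$ over $\mathcal R$, let $v(a)$ be the least exponent appearing in it.

A *state* is a partition of $[m]$ together with offsets $o_j\in\Gamma$. It *fits* a relation if $\theta_j-o_j$ has a constant value $\tau_B$ on each block $B$. Start with singletons and zero offsets, which fit every relation. For a fitting state, put
$$a_B=\sum_{j\in B}\kappa_jE_{o_j}a_j,\qquad\text{so that}\qquad\sum_BE_{\tau_B}a_B=0.$$
If all $a_B$ vanish, the restriction of the relation's vector to each block lies in $\mathcal V$. Each block then sums to zero, and we stop.

Otherwise, the minimum of $\tau_B+v(a_B)$ over nonzero $a_B$ is attained by two blocks $B,B'$, since the least term must cancel. Add $v(a_B)-v(a_{B'})=\tau_{B'}-\tau_B$ to the offsets in $B'$, and merge the two blocks. The new state fits the relation.

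For a given state, $a_B$ lies in a fixed real vector space of dimension at most $m$. Vectors with distinct least exponents are linearly independent, so $v(a_B)$ has at most $m$ possible values. Each state therefore has at most $m^4/2$ successors, over all relations. There are at most $m-1$ merges, and hence at most $m^{4m-4}$ reachable states. Let $\Delta$ consist of the differences of offsets in these states. ∎

**Proof of Theorem 4.6.** Consider a rival model with shapes $Q'_y$. Apply the lemma with $m=2c$ to the characteristic functions $\varphi_y$ of $Q_y$ and $\varphi'_y$ of $Q'_y$. Equality of the unlabeled distributions gives one relation per domain.

Call domain $i$ exceptional if $\theta_{i,y}-\theta_{i,y'}\in\Delta$ for some $y\ne y'$. By distinctness, there are at most $c^2|\Delta|\le(2c)^{8c}$ such domains. In the rationally independent case, choosing one such difference from each exceptional domain gives an independent subset of $\Delta$. There are then at most $4c^2$ exceptional domains.

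In any other domain, no block contains two true classes. Evaluation at $t=0$ shows that every block containing a true class also contains a rival class. Since each model has $c$ classes, the blocks pair them off. The labeled distributions therefore agree up to renaming.

It remains to make the exceptional set independent of the rival. Since $D>D_0$, some domain is not exceptional. After renumbering the rival classes, it gives $\varphi'_y=E_{\vartheta_y}\varphi_y$ for some $\vartheta_y\in\mathcal E$. Thus every domain gives a relation among the fixed functions $\varphi_1,\dots,\varphi_c,\varphi_1,\dots,\varphi_c$. Repeating the argument with this list yields an exceptional set that depends only on the true model. ∎
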